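# A Short Proof of the Convergence Rate for Jointly Estimated Graphical Models from High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the kernel based estimator of Qiu, Han, Liu and Caffo for Gaussian graphical models that vary smoothly across $n$ subjects, each observed at $T$ dependent time points. We give a short, self-contained proof of their main theorem on parameter estimation and graph recovery. One chi-square calculation handles dependent and independent data together, and one inequality between real numbers replaces the thresholding argument in the analysis of CLIME. The same proof improves their rate for dependent data from a fourth root to a cube root. Two examples show that the printed statement needs CLIME's symmetrization step and, at the boundary labels, a scale condition.

# 1 Introduction

The conditional independence graph of a Gaussian vector is the support of its inverse covariance matrix (Dempster, 1972). When this matrix is sparse, it can be estimated in high dimensions by the linear program CLIME (Cai et al., 2011). When it changes smoothly with an index, nearby samples can be pooled with a kernel (Zhou et al., 2010). Qiu et al. (2016) combined these ideas for subjects that each contribute a vector autoregressive (VAR) series. Their main result, Theorem 3.4 in the arXiv version of October 2014, gives a spectral norm rate and exact graph recovery.

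Their argument has two probabilistic branches. For dependent data, they standardize the coordinates, write each product as a difference of squares, and apply a concentration lemma of Negahban and Wainwright (2011). For independent data, they add a smoothness assumption and refer to a calculation of Zhou et al. (2010). The passage from covariance to precision matrices is left to the proofs in Cai et al. (2011).

Later work offers other routes through these steps. On the probabilistic side, Basu and Michailidis (2015, Proposition 2.4) treat stationary Gaussian series by spectral densities, polarization and the Hanson–Wright inequality. Greenewald et al. (2017) obtain a cube root rate for kernel smoothing in a different dependent model, and Li and Xia (2026) give a frequency domain analogue of the theorem with a fourth root rate. On the deterministic side, Cai et al. (2011, Theorem 6) and Cai et al. (2016) cut the estimate at a threshold and bound the pieces separately. Wu et al. (2021) treat a related estimator by separating the large and small entries of the target. The shortest proof we know how to assemble from this literature combines a bias bound, the Hanson–Wright inequality and the deterministic CLIME theorem.

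The proof in this paper invokes none of these results. It rests on three observations.

1. Only $O(nhT)$ observations receive weight from a kernel of bandwidth $h$. Counting these, instead of all $nT$, gives one bound strong enough for both branches.
2. If the tuning parameter is at least one, CLIME returns zero and the theorem is immediate. Otherwise, only the small deviation range of a chi-square bound is needed.
3. For real $a$ and $b$, we have $|a-b|\le |a|-|b|+2\min(|b|,|a-b|)$. Summing this down a column turns the entrywise error into the matrix $\ell_1$ error, for all sparsity exponents at once.

Several ingredients are borrowed. The bias–variance split, the use of quadrature for the bias, and the row sum bound on the VAR covariance follow Qiu et al. (2016). The chi-square calculation is classical; see Laurent and Massart (2000). The entrywise CLIME bound streamlines that of Cai et al. (2011). The third observation is a coordinatewise form of the cone argument for $\ell_1$ minimization (Candès and Tao, 2007), and it produces the capped $\ell_1$ measure used by Sun and Zhang (2013).

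Section 2 describes the model and the estimator. Section 3 states three lemmas and the theorem. Section 4 gives the two examples, and Section 5 is a discussion. Appendices A–D contain the entire proof of the theorem. Appendix E verifies the examples and is not used in that proof.

# 2 The Model and Method

For a matrix $\mathbf M$, let $\|\mathbf M\|_{\max}$ be its largest absolute entry, $\|\mathbf M\|_1$ its largest absolute column sum, $\|\mathbf M\|_2$ its spectral norm, and $\mathbf M_{*k}$ its $k$-th column. We use the elementary bounds
$$\|\mathbf M\mathbf N\|_{\max}\le\|\mathbf M\|_{\max}\|\mathbf N\|_1,\qquad \|\mathbf M\|_2\le\|\mathbf M\|_1\ \text{ for symmetric }\mathbf M.$$
Limits are taken as $n\to\infty$. The length $T$, the dimension $d\ge2$ and the model may all depend on $n$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ and all large $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

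## 2.1 Model

Each label $u\in[0,1]$ carries a positive definite matrix $\boldsymbol\Sigma(u)\in\mathbb R^{d\times d}$ and a transition matrix $\mathbf A(u)$, with $\sup_u\|\mathbf A(u)\|_2<1$. The subjects are independent and have labels $u_i=i/n$. Subject $i$ contributes a stationary series
$$\boldsymbol x_{it}=\mathbf A(u_i)\boldsymbol x_{i(t-1)}+\boldsymbol\epsilon_{it},\qquad \boldsymbol x_{it}\sim N_d\{\mathbf 0,\boldsymbol\Sigma(u_i)\},$$
observed at $t=1,\dots,T$. Each innovation is Gaussian and independent of the past. The data are therefore jointly Gaussian, with
$$\operatorname{cov}(\boldsymbol x_{i(t+l)},\boldsymbol x_{it})=\mathbf A(u_i)^l\boldsymbol\Sigma(u_i),\qquad l\ge0.\tag{2.1}$$

Fix a target $u_0\in[0,1]$. Write $\boldsymbol\Sigma=\boldsymbol\Sigma(u_0)$ and $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$, and define the graph by $\mathbf G_{jk}=I(\Theta_{jk}\ne0)$. For $0\le q<1$, and with $0^0=0$, we assume that $\boldsymbol\Theta$ lies in
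$$\mathcal M(q,s,M_d)=\Big\{\mathbf M\succ0:\ \max_k\sum_j|M_{jk}|^q\le s,\ \ \|\mathbf M\|_1\le M_d\Big\}.$$

## 2.2 Method

Let $K$ be a fixed symmetric probability density, supported on $[-1,1]$ and bounded by $C_1$. In particular, $C_1\ge1/2$. Put $c=2$ if $u_0\in\{0,1\}$, and $c=1$ otherwise. The smoothed covariance matrix is
$$\mathbf S=\sum_{i=1}^n\frac{\omega_i}{T}\sum_{t=1}^T\boldsymbol x_{it}\boldsymbol x_{it}^{\mathsf T},\qquad \omega_i=\frac{c}{nh}K\Big(\frac{u_i-u_0}{h}\Big).$$
As in the proofs of Qiu et al. (2016), the bandwidth satisfies $h\to0$ throughout.

CLIME first takes any solution
$$\widetilde{\boldsymbol\Theta}\in\operatorname*{argmin}_{\mathbf M}\Big\{\sum_{j,k}|M_{jk}|:\ \|\mathbf S\mathbf M-\mathbf I\|_{\max}\le\lambda\Big\},\tag{2.2}$$
with $\widetilde{\boldsymbol\Theta}=\mathbf 0$ if the program is infeasible. It then symmetrizes: $\widehat\Theta_{jk}=\widehat\Theta_{kj}$ is whichever of $\widetilde\Theta_{jk}$ and $\widetilde\Theta_{kj}$ is smaller in absolute value, with ties broken arbitrarily. The graph estimate is $\widehat{\mathbf G}_{jk}=I(|\widehat\Theta_{jk}|>\gamma)$.

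Qiu et al. (2016) display only (2.2). However, symmetrization belongs to the definition of CLIME and to the proof they cite, and Section 4.1 shows that their spectral norm bound is false without it. All the other conclusions are proved below for both versions.

# 3 Theoretical Properties

The two smoothness assumptions are those of Qiu et al. (2016). Both hold uniformly in $j$, $k$ and $u\in[0,1]$.

**(A1)** $|\Sigma_{jk}'(u)|\le C_2$.

**(A2)** For a fixed $\eta>0$, $\ \Big|\dfrac{d^2}{du^2}\Big\{K\Big(\dfrac{u-u_0}{h}\Big)\Sigma_{jk}(u)\Big\}\Big|\lesssim h^{-\eta}$.

At the two boundary labels we also require a scale condition.

**(A3)** If $u_0\in\{0,1\}$, then $M_d\gtrsim1$.

Since $M_d\ge\Theta_{jj}\ge1/\Sigma_{jj}$, this holds as soon as one variance stays bounded. It is absent from the original statement, which can fail without it (Section 4.2).

The uniform, triangular, Epanechnikov and cosine kernels are not differentiable at $\pm1$, so they satisfy (A2) only piecewise. To include them, we allow the following alternative.

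**(A2′)** $K$ has bounded variation, $\eta\ge2$, and $M_d\gtrsim1$.

The first lemma controls the bias in the form that (2.2) requires.

**Lemma 3.1.** *Assume (A1), (A3), and either (A2) or (A2′). If $h\gtrsim n^{-2/(2+\eta)}$, then*
$$\|(\mathbb E\mathbf S)\boldsymbol\Theta-\mathbf I\|_{\max}\lesssim M_dh.$$

Temporal dependence enters only through
$$\phi:=\sup_u\sum_{l\ge0}\|\mathbf A(u)^l\boldsymbol\Sigma(u)\|_{\max}.$$
Qiu et al. (2016) use instead
$$\theta:=\frac{\xi\sup_u\|\boldsymbol\Sigma(u)\|_2}{1-\sup_u\|\mathbf A(u)\|_2},\qquad \xi:=\sup_u\frac{\max_j\Sigma_{jj}(u)}{\min_j\Sigma_{jj}(u)}\ge1.$$
The identity $\boldsymbol\Sigma\boldsymbol\Theta=\mathbf I$ and a geometric series give
$$1/M_d\le\|\boldsymbol\Sigma\|_{\max}\le\phi\le\theta.\tag{3.1}$$

**Lemma 3.2.** *If $nh\ge1$ and $0<\epsilon\le\phi$, then*
$$\mathbb P\big(\|\mathbf S-\mathbb E\mathbf S\|_{\max}>\epsilon\big)\le2d^2\exp\Big(-\frac{nhT\epsilon^2}{768\,C_1^2\phi^2}\Big).$$

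This lemma needs no smoothness, and independent data are simply the case $\mathbf A\equiv\mathbf 0$. The third lemma is deterministic.

**Lemma 3.3.** *Suppose that $\|\mathbf S\boldsymbol\Theta-\mathbf I\|_{\max}\le\lambda$ or that $\lambda\ge1$. Then both $\boldsymbol\Omega=\widetilde{\boldsymbol\Theta}$ and $\boldsymbol\Omega=\widehat{\boldsymbol\Theta}$ satisfy*
$$\|\boldsymbol\Omega-\boldsymbol\Theta\|_{\max}\le2M_d\lambda,\qquad \|\boldsymbol\Omega-\boldsymbol\Theta\|_1\le2s(2M_d\lambda)^{1-q}.$$

For comparison, Theorem 6 of Cai et al. (2011) has the entrywise bound $4M_d\lambda$ and the spectral norm bound $2(1+2^{1-q}+3^{1-q})s(4M_d\lambda)^{1-q}$.

To state the theorem, define
$$\kappa=\Big(\theta\sqrt{\frac{\log d}{Tn}}\Big)^{1/2}+n^{-\frac2{2+\eta}},\qquad \kappa^*=\Big(\frac{\log d}{Tn}\Big)^{1/3}+n^{-\frac2{2+\eta}},\qquad \kappa^\circ=\Big(\frac{\phi^2\log d}{Tn}\Big)^{1/3}+n^{-\frac2{2+\eta}}.$$
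The first two are the rates of Qiu et al. (2016) for dependent and independent data. Their bandwidths are $h\asymp\kappa$ and $h\asymp\kappa^*$, respectively.

**Theorem 3.4.** *Assume (A1), (A3), and either (A2) or (A2′), and let $\boldsymbol\Theta\in\mathcal M(q,s,M_d)$. Let $h\asymp\rho$, where one of the following holds:*

*(i) $\rho=\kappa$;*

*(ii) $\rho=\kappa^*$, $\mathbf A\equiv\mathbf 0$, $\sup_u\|\boldsymbol\Sigma(u)\|_{\max}\lesssim1$, and $d\to\infty$;*

*(iii) $\rho=\kappa^\circ$ and $d\to\infty$.*

*Take $\lambda=C_3M_d\rho$ with a sufficiently large constant $C_3$. Then, with probability $1-o(1)$,*
$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_2\le\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_1\le2(2C_3)^{1-q}M_d^{2-2q}s\,\rho^{1-q}.\tag{3.2}$$
*If $\gamma=4M_d\lambda$ and every nonzero entry of $\boldsymbol\Theta$ is at least $2\gamma$ in absolute value, then*
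$$\mathbb P(\widehat{\mathbf G}=\mathbf G)=1-o(1).$$
*The $\ell_1$ bound and the graph recovery also hold with $\widetilde{\boldsymbol\Theta}$ in place of $\widehat{\boldsymbol\Theta}$.*

The constant $C_3$ depends only on the fixed constants in the assumptions and in $h\asymp\rho$. It does not depend on $q$.

Cases (i) and (ii) give the two parts of the original theorem. The limit $d\to\infty$ in (ii) is also taken in the original proof, while the extra smoothness assumption (B2) made there is no longer needed. Case (iii) shows that the cube root rate does not require independence.

# 4 Examples

This section shows that neither symmetrization nor (A3) can be dropped. Both examples satisfy (A1) and (A2), with $q=0$, $h\asymp\kappa\to0$ and $\lambda=C_3M_d\kappa$, where $C_3>0$ is any given constant.

## 4.1 Impact of Symmetrization

The program (2.2) controls each column separately, so the errors of many columns can collect in one row.

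**Proposition 4.1.** *There is a sequence of models with $u_0=1/2$ and $\boldsymbol\Theta\in\mathcal M(0,4,6)$ for which $\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta\|_2/\kappa\to\infty$ in probability.*

## 4.2 Impact of Scale at a Boundary Label

At $u_0=0$, the weights sum to about $1-K(0)/(nh)$. This deficit matters when all the variances diverge.

**Proposition 4.2.** *There is a sequence of models with $u_0=0$, $s=1$ and $M_d\to0$ for which $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_2/(M_d^2\kappa)\to\infty$ in probability. The same holds for $\widetilde{\boldsymbol\Theta}$.*

# 5 Discussion

The theorem comes down to the feasibility of $\boldsymbol\Theta$ in (2.2), which needs checking only when $\lambda<1$. The VAR model is used only for joint Gaussianity and summable autocovariances. The proof therefore applies to other centered stationary Gaussian series, with the lag $l$ autocovariance replacing $\mathbf A(u)^l\boldsymbol\Sigma(u)$ in the definition of $\phi$. We make no claim that $\kappa^\circ$, or the dependence on $M_d$, is optimal.

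# A Proof of Lemma 3.1

All matrix error terms here are uniform over the entries. For small $h$, the function $(c/h)K\{(u-u_0)/h\}$ is a probability density on $[0,1]$, supported within distance $h$ of $u_0$. On this support, (A1) gives $\boldsymbol\Sigma(u)=\boldsymbol\Sigma+O(h)$.

*Under (A2′).* The total weight $W=\sum_i\omega_i$ is a Riemann sum of this density, whose variation is $O(1/h)$. Since $h\gtrsim n^{-1/2}$, we get $|W-1|\lesssim1/(nh)\lesssim h$. Hence $\mathbb E\mathbf S=W\boldsymbol\Sigma+O(h)$, and
$$(\mathbb E\mathbf S)\boldsymbol\Theta-\mathbf I=(W-1)\mathbf I+O(M_dh)=O(M_dh).$$

*Under (A2).* Put $\mathbf f(u)=K\{(u-u_0)/h\}\boldsymbol\Sigma(u)$. The trapezoidal rule on $[0,1]$ with mesh $1/n$ has error at most $\sup_u\|\mathbf f''(u)\|_{\max}/(12n^2)$. Therefore
$$\mathbb E\mathbf S=\frac ch\int_0^1\mathbf f(u)\,du+\frac{c\{\mathbf f(1)-\mathbf f(0)\}}{2nh}+O\Big(\frac1{n^2h^{1+\eta}}\Big).\tag{A.1}$$
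The first term is $\boldsymbol\Sigma+O(h)$ and the last is $O(h)$. For interior $u_0$ the middle term vanishes, and multiplication by $\boldsymbol\Theta$ finishes the proof.

At a boundary label, the middle term times $\boldsymbol\Theta$ is $\pm K(0)\mathbf I/(nh)$, so it remains to show that $K(0)/M_d\lesssim nh^2$. Both $\mathbf f$ and $\mathbf f'$ vanish at distance $2h$ from $u_0$. Thus (3.1) and Taylor's formula give $K(0)/M_d\le\|\mathbf f(u_0)\|_{\max}\lesssim h^{2-\eta}$. Also $K(0)/M_d\lesssim1$ by (A3). The geometric mean of these two bounds is $h^{1-\eta/2}\lesssim nh^2$. $\square$

# B Proof of Lemma 3.2

Fix $j,k$ and put $N=nhT$. List the pairs $(x_{itj},x_{itk})$ with $|u_i-u_0|\le h$ and $1\le t\le T$ in one Gaussian vector $\boldsymbol Z$. Its length is at most $2(2nh+1)T\le6N$. By (2.1) and the independence of the subjects, its covariance matrix satisfies $\|\boldsymbol\Gamma\|_2\le\|\boldsymbol\Gamma\|_1\le4\phi$. The factor four counts two coordinates and two directions in time.

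We have $S_{jk}=\boldsymbol Z^{\mathsf T}\mathbf B\boldsymbol Z$, where $\mathbf B$ is block diagonal with blocks $\frac{\omega_i}{2T}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $\|\mathbf B\|_2\le C_1/N$. Diagonalizing $\boldsymbol\Gamma^{1/2}\mathbf B\boldsymbol\Gamma^{1/2}$ shows that
$$S_{jk}-\mathbb ES_{jk}\ \overset{d}{=}\ \sum_l\mu_l(g_l^2-1),\qquad |\mu_l|\le b:=4C_1\phi/N,$$
with at most $6N$ independent standard normal variables $g_l$.

For $|y|\le1/4$, we have $\mathbb Ee^{y(g_l^2-1)}=e^{-y}(1-2y)^{-1/2}\le e^{2y^2}$. Applying Markov's inequality to each tail gives
$$\mathbb P(|S_{jk}-\mathbb ES_{jk}|>\epsilon)\le2\exp(-r\epsilon+12Nb^2r^2)\qquad\text{for }0<rb\le1/4.$$
The choice $r=\epsilon/(24Nb^2)$ is allowed, because $rb=\epsilon/(96C_1\phi)\le1/48$. It makes the exponent $-N\epsilon^2/(768C_1^2\phi^2)$. Now sum over the $d^2$ entries. $\square$

# C Proof of Lemma 3.3

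Put $\delta=2M_d\lambda$. We first show that $\boldsymbol\Omega=\widetilde{\boldsymbol\Theta}$ satisfies
$$\|\boldsymbol\Omega_{*k}\|_1\le\|\boldsymbol\Theta_{*k}\|_1\ \text{ for all }k,\qquad\|\boldsymbol\Omega-\boldsymbol\Theta\|_{\max}\le\delta.\tag{C.1}$$
If $\lambda\ge1$, then $\widetilde{\boldsymbol\Theta}=\mathbf 0$ and both claims are clear. Otherwise $\boldsymbol\Theta$ is feasible, and the first claim holds because (2.2) separates over columns. The second then follows from
$$\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta=\boldsymbol\Theta(\mathbf S\widetilde{\boldsymbol\Theta}-\mathbf I)-(\mathbf S\boldsymbol\Theta-\mathbf I)^{\mathsf T}\widetilde{\boldsymbol\Theta},$$
since the rows of $\boldsymbol\Theta$ and the columns of $\widetilde{\boldsymbol\Theta}$ have $\ell_1$ norm at most $M_d$.

Symmetrization increases no entry in absolute value, and it chooses between two numbers that are both within $\delta$ of $\Theta_{jk}=\Theta_{kj}$. So (C.1) holds for $\boldsymbol\Omega=\widehat{\boldsymbol\Theta}$ as well.

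For real $a$ and $b$,
$$|a-b|\le|a|-|b|+2\min(|b|,|a-b|),$$
because either value of the minimum gives a triangle inequality. Take $a=\Omega_{jk}$ and $b=\Theta_{jk}$, sum over $j$, and use (C.1):
$$\|\boldsymbol\Omega_{*k}-\boldsymbol\Theta_{*k}\|_1\le2\sum_j\min(|\Theta_{jk}|,\delta)\le2\delta^{1-q}\sum_j|\Theta_{jk}|^q\le2s\delta^{1-q}.\qquad\square$$

# D Proof of Theorem 3.4

In every case $h\gtrsim n^{-2/(2+\eta)}$, so Lemma 3.1 applies and $nh\to\infty$. Put $L=nTh^3/\phi^2$. In case (i), $\phi\le\theta$ gives $L\gtrsim(\log d)/h$. In case (ii), where $\phi\lesssim1$, and in case (iii), the choice of $h$ gives $L\gtrsim\log d$. Thus $L\gtrsim\log d$ and $L\to\infty$ in all three cases.

If $\lambda\ge1$, Lemma 3.3 applies directly. If $\lambda<1$, then $\epsilon:=\lambda/(2M_d)=C_3\rho/2$ is at most $\phi$ by (3.1). Lemma 3.2 gives $\|\mathbf S-\mathbb E\mathbf S\|_{\max}\le\epsilon$ outside an event of probability at most $2d^2\exp(-c_0C_3^2L)$, where $c_0>0$ does not depend on $C_3$. Take $C_3$ so large that this probability is at most $2e^{-L}$ and the bound in Lemma 3.1 is at most $\lambda/2$. Outside that event,
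$$\|\mathbf S\boldsymbol\Theta-\mathbf I\|_{\max}\le\|(\mathbb E\mathbf S)\boldsymbol\Theta-\mathbf I\|_{\max}+M_d\epsilon\le\lambda.$$

The conclusions of Lemma 3.3 therefore hold with probability at least $1-2e^{-L}\to1$. They give the $\ell_1$ bound for both estimators, and (3.2) follows because $\widehat{\boldsymbol\Theta}-\boldsymbol\Theta$ is symmetric.

On the same event, every entry of either estimator has error at most $\gamma/2$. The estimate of a zero entry then has absolute value at most $\gamma/2$, and that of a nonzero entry at least $3\gamma/2$. Thresholding at $\gamma$ recovers $\mathbf G$. $\square$

# E Proofs of Propositions 4.1 and 4.2

In both examples $\mathbf A\equiv\mathbf 0$, the matrix $\boldsymbol\Sigma(u)$ is constant in $u$, and $K(v)=\frac{35}{32}(1-v^2)^3I(|v|\le1)$. This kernel is twice continuously differentiable.

*Proof of Proposition 4.1.* Take a complete binary tree of depth $R\ge1$ with root $o$, and attach one new child to each of its $2^R$ leaves. Let $g_o\sim N(0,R)$, and obtain every other $g_v$ by adding an independent $N(0,1)$ variable to the value at its parent. Let $\boldsymbol\Sigma$ be the covariance matrix of the vector with $X_o=3g_o$ and $X_v=g_v$ for $v\ne o$. Then
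$$\boldsymbol r^{\mathsf T}\boldsymbol\Theta\boldsymbol r=y_o^2/R+\sum_{\text{edges }vv'}(y_v-y_{v'})^2,\qquad y_o=r_o/3,\quad y_v=r_v\ \ (v\ne o),$$
so $\boldsymbol\Theta\in\mathcal M(0,4,6)$.

Fix $R$ for now, and take $\eta=3$, $T=n$ and $h=n^{-2/5}$. As $n\to\infty$, we have $\kappa/h\to1$, and (A2) eventually holds with constant one. The entries of $\mathbf S$ have bias $O\{1/(nh)\}$ and variance $O\{1/(nhT)\}$. Hence $\mathbf S^{-1}=\boldsymbol\Theta+o_P(\lambda)$.

Let $j$ be a new vertex and $p$ its parent, so that $\boldsymbol\Theta_{*j}=\boldsymbol e_j-\boldsymbol e_p$. The feasible $j$-th columns in (2.2) are
$$\mathbf S^{-1}(\boldsymbol e_j+\lambda\boldsymbol r)=\boldsymbol e_j-\boldsymbol e_p+\lambda\boldsymbol w+o_P(\lambda),\qquad\boldsymbol w=\boldsymbol\Theta\boldsymbol r,\quad\|\boldsymbol r\|_\infty\le1.$$
Uniformly in $\boldsymbol r$, their $\ell_1$ norms are $2+\lambda F(\boldsymbol w)+o_P(\lambda)$, where
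$$F(\boldsymbol w)=w_j-w_p+\sum_{v\ne j,p}|w_v|.$$

To exhibit one feasible column, let $y$ increase linearly from $-1/3$ to $1$ along the path from $o$ to $p$. Set $y_j=-1$, and give every remaining vertex the value at its nearest vertex on the path. The corresponding $\boldsymbol r$ has $\|\boldsymbol r\|_\infty=1$, and the only nonzero entries of $\boldsymbol w$ are
$$w_j=-2,\qquad w_p=2+\frac4{3R},\qquad w_o=-\frac5{9R}.$$
Every minimizing column therefore has $F(\boldsymbol w)\le-4-7/(9R)+o_P(1)$.

On the other hand, $\Sigma_{pp}=\Sigma_{pj}=2R$, $\Sigma_{po}=3R$, and $0\le\Sigma_{pv}\le2R$ for all other $v$. Every admissible $\boldsymbol r$ has $w_j=r_j-r_p\ge-2$, so
$$1\ge r_p=(\boldsymbol\Sigma\boldsymbol w)_p\ge2R\{2w_j-F(\boldsymbol w)\}-R|w_o|\ge2R\{-4-F(\boldsymbol w)\}-R|w_o|.$$
A minimizing column must thus have $|w_o|\ge5/(9R)-o_P(1)$.

With probability tending to one, row $o$ of $\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta$ therefore has $2^R$ entries of absolute value at least $\lambda/(2R)$. This gives $\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta\|_2\ge2^{R/2}\lambda/(2R)$. Letting $R\to\infty$ sufficiently slowly with $n$ proves the claim. $\square$

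*Proof of Proposition 4.2.* Take $d=2$, $\boldsymbol\Sigma=n\mathbf I$, $M_d=1/n$, $\eta=6$ and $h=n^{-1/4}$. Assumption (A2) holds because $nh^{-2}=h^{-6}$. Formula (A.1), which does not use (A3), gives
$$\mathbb E\mathbf S=nW\mathbf I,\qquad W=1-K(0)n^{-3/4}+O(n^{-5/4}).$$
Choose $T$ so large that $\kappa\asymp h$ and $\mathbf S^{-1}=(nW)^{-1}\mathbf I+o_P(n^{-9/4})$. Then $\lambda\asymp n^{-5/4}$, and every feasible matrix in (2.2) equals $\mathbf S^{-1}+O_P(n^{-9/4})$. The diagonal errors of both estimators are therefore $K(0)n^{-7/4}+O_P(n^{-9/4})$, whereas $M_d^2\kappa\asymp n^{-9/4}$. $\square$
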